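# The Matrices for Which Equal-Rate Infeasible Path Following Solves Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright's infeasible-interior-point algorithm for monotone linear complementarity problems reduces infeasibility and complementarity at the same rate. We run it on an arbitrary real matrix. We show that it is well defined and converges, for every feasible right-hand side and every positive starting point, exactly when the matrix is a $P_0$-matrix in Eaves' class $L$. These are also exactly the matrices for which every strictly feasible problem has a unique central path. Within this class, convergence is globally linear and of Q-order at least 2 for almost every feasible right-hand side. If the matrix is also column sufficient, these rates hold whenever a strictly complementary solution exists. No polynomial bound is claimed.

## 1 Introduction

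Given a real $n\times n$ matrix $M$ and $h\in\mathbb R^n$, the linear complementarity problem asks for a point $z=(x,y)$ with

$$y=Mx+h,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

The problem is *feasible* if the first two conditions can be met, and *strictly feasible* if they can be met with $z>0$. A solution is *strictly complementary* if $x+y>0$.

We write $M\in P_0$ if all principal minors of $M$ are nonnegative, and $M\in R_0$ if (1) has only the zero solution when $h=0$. The matrix is *column sufficient* if $x_i(Mx)_i\le0$ for all $i$ forces all these products to vanish. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both [4].

For positive semidefinite $M$, Wright [15] showed that tying the infeasibility to the gap $x^Ty$ keeps the iterates bounded, even when no strictly feasible point exists. From this he derived linear and superlinear convergence. Results of this kind were later extended to sufficient matrices [11, 12, 13], which coincide with the $P_*$-matrices [14]. Recent complexity improvements also concern that class [6, 10]. For general $P_0$-matrices, Kojima, Megiddo, Noma, and Yoshise [9] obtain a central path by assuming strict feasibility and bounded level sets of the gap; see also [7, 8]. The level-set assumption is automatic for $R_0$-matrices. We know of no earlier condition on $M$ that is both necessary and sufficient.

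In this paper, we ask what the equal-rate principle requires of $M$. The answer is a condition that Eaves [5] introduced to analyze Lemke's pivoting method.

**Condition E.** *For every $x\ne0$ with $x\ge0$, $Mx\ge0$, and $x^TMx=0$, there is a $p\neq0$ such that*

$$p\ge0,\quad M^Tp\le0,\quad \operatorname{supp}p\subseteq\operatorname{supp}x,\quad \operatorname{supp}M^Tp\subseteq\operatorname{supp}Mx .$$

Eaves' class $L$ consists of the semimonotone matrices that satisfy Condition E. Every $P_0$-matrix is semimonotone, so $P_0\cap L$ is the set of $P_0$-matrices that satisfy it. We prove the following.

* The equal-rate neighborhoods of all feasible problems are bounded if and only if Condition E holds (Theorem 3.4).
* Every strictly feasible problem has a unique central path if and only if $M\in P_0\cap L$. For $P_0$-matrices, membership can be read from the sign patterns of the principal pivot transforms (Theorem 4.4).
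* Wright's algorithm is well defined and solves every feasible problem from every positive starting point if and only if $M\in P_0\cap L$ (Corollary 5.3). For any other $P_0$-matrix and any neighborhood width, some problem with a strictly complementary solution has an equal-rate neighborhood that stops short of zero gap. No choice of steps within that neighborhood can succeed (Theorem 5.2).
* For $M\in P_0\cap L$, convergence is globally linear and of Q-order at least 2 for almost every feasible $h$. If $M$ is also column sufficient, this holds for every $h$ with a strictly complementary solution (Theorem 7.1).

The class $P_0\cap L$ contains $P_0\cap R_0$ and, by a theorem of Adler, Cottle, and Verma [1], all sufficient matrices. Two examples locate it more closely:

$$M_1=\begin{bmatrix}0&1&1\\-1&0&0\\0&0&1\end{bmatrix},\qquad M_2=\begin{bmatrix}0&-1\\0&1\end{bmatrix}.$$

Both are column sufficient. For $M_1$, the only vectors $x$ in Condition E are multiples of $e_2$, and $p=e_2$ works. This matrix is not in $R_0$, and the vector $(1,0,-\frac12)$ shows that it is not row sufficient. Our convergence rates therefore reach beyond both earlier classes.

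The matrix $M_2$ violates Condition E at $x=e_1$, although $x=(0,\max(0,-h_2))$ solves each of its feasible problems. Aganagić and Cottle [2] showed that Lemke's method handles every $P_0$-matrix whose feasible problems are all solvable. Within $P_0$, pivoting thus has strictly greater reach than equal-rate path following.

The use of Condition E to turn an unbounded ray into a separating hyperplane is Eaves' idea. Our pivot criterion is in the spirit of the characterization in [2]. The endgame in Section 7 follows [15], and the step estimate it needs goes back, for monotone problems, to Ye and Anstreicher [16].

Section 2 states the algorithm, and Section 3 treats boundedness. Section 4 characterizes the existence of the central path, and Section 5 characterizes global convergence. Step bounds and rates of convergence are proved in Sections 6 and 7.

We call $(x_i,y_i)$ a *pair*, each of its members the *partner* of the other, and $x_iy_i$ its *product*. We write $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, $e=(1,\dots,1)^T$, $\mu=x^Ty/n$, and

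$$G(z)=y-Mx,\qquad \mathcal K=\ker G,\qquad \mathcal F=\{G(z): z\ge0\},\qquad \mathcal H=\{z>0: XYe=e\}.$$

Thus $\mathcal F$ is the polyhedral cone of feasible right-hand sides, and $\operatorname{int}\mathcal F=\{G(z):z>0\}$.

## 2 The Algorithm

We recall the method of [15]. The only adjustments are that the starting point is arbitrary and that the scalar $\delta$ below may be negative.

Fix $\bar\gamma,\bar\sigma\in(0,\frac12)$, $\rho\in(0,\bar\gamma)$, and $\bar\mu\in(0,\frac12]$. Let

$$\mathcal N(\gamma)=\{z\ge0: x_iy_i\ge\gamma\mu\text{ for all }i\}.$$

The starting point $z^0>0$ must lie in $\mathcal N(2\bar\gamma)$, as any positive point does when $\bar\gamma$ is small. Set $\nu_0=1$ and $\epsilon_0=\bar\gamma$. At an iterate $z=z^k$ with residual $r=G(z)-h$, the direction $(u,v)$ solves

$$Mu-v=r,\qquad Yu+Xv=\sigma\mu e-XYe. \tag{2}$$

The direction $(\bar u,\bar v)$ solves (2) with $r$ replaced by $0$.

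**Fast step.** If $\mu_k\le\bar\mu$, take $\sigma=\mu_k$ and $z(\varphi)=z+\varphi(u,v)$. Find the largest $\varphi_k\le1$ such that, for all $\varphi\in[0,\varphi_k]$,

$$z(\varphi)\in\mathcal N(\bar\gamma+\bar\gamma\epsilon_k),\qquad |\mu(\varphi)-(1-\varphi)\mu_k|\le\epsilon_k(1-\varphi)\mu_k. \tag{3}$$

If $\varphi_k\ge1-\rho$, accept the step and set $\epsilon_{k+1}=\bar\gamma\epsilon_k$.

**Safe step.** If no fast step is accepted, choose $\sigma\in[\bar\sigma,\frac12]$ and compute

$$\tau=\frac{u^Tv}{n\mu},\qquad \eta=\frac{u^T\bar v+\bar u^Tv}{n\mu},\qquad \delta=\frac{\bar u^T\bar v}{n\mu}.$$

For

$$0\le\varphi\le\min\Big(1,\frac{\sigma}{|\tau|},\frac1{8|\eta|},\frac9{512|\delta|}\Big), \tag{4}$$

put $A=\varphi(\sigma+\tau\varphi)$, $B=1-\sigma-\eta\varphi$, and

$$\theta=\frac{2A}{B+\sqrt{B^2-4\delta A}},\qquad z(\varphi)=z+\varphi(u,v)+\theta(\bar u,\bar v).$$

Take the largest $\varphi_k$ in (4) such that $z(\varphi)\in\mathcal N(\bar\gamma+\epsilon_k)$ on $[0,\varphi_k]$, and set $\epsilon_{k+1}=\epsilon_k$.

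After either step, set $z^{k+1}=z(\varphi_k)$ and $\nu_{k+1}=(1-\varphi_k)\nu_k$. If $\varphi_k=1$, stop with an exact solution.

On the interval (4) we have $0\le A\le\varphi$, $B\ge\frac38$, and $|4\delta A|\le B^2/2$. Hence $\theta$ is continuous and $0\le\theta\le6\varphi$. It solves $\delta\theta^2-B\theta+A=0$, which says that $\mu(\varphi)=(1-\varphi)\mu_k$.

We call the algorithm *well defined* if the systems (2) that it meets are nonsingular. It *succeeds* if it stops or if $\nu_k\to0$.

With $g^0=G(z^0)$ and $0<a\le b$, define the equal-rate neighborhood, or *tube*,

$$\mathcal T=\{(z,\nu): z>0,\ 0<\nu\le1,\ G(z)=(1-\nu)h+\nu g^0,\ a\nu\le x_iy_i\le b\nu\text{ for all }i\}.$$

Every point $z(\varphi)$ with $\varphi\le\varphi_k$ and $\varphi<1$, paired with $\nu=(1-\varphi)\nu_k$, lies in the tube with

$$a=\bar\gamma\mu_0\prod_{j\ge1}(1-\bar\gamma^j),\qquad b=n\mu_0\prod_{j\ge1}(1+\bar\gamma^j). \tag{5}$$

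In particular, the algorithm can succeed only if this tube contains points with arbitrarily small $\nu$.

**Lemma 2.1** *Suppose that at a safe step all of $|u_i|/x_i$, $|\bar u_i|/x_i$, $|v_i|/y_i$, and $|\bar v_i|/y_i$ are at most $R$, where $R\ge1$. Then $\varphi_k\ge c/R^2$, with $c>0$ depending only on $n$, $\bar\sigma$, and $\bar\gamma$.*

*Proof.* Since $|\tau|,|\delta|\le R^2$ and $|\eta|\le2R^2$, the upper limit in (4) is at least a constant multiple of $R^{-2}$.

Let $\alpha=\varphi+\theta\le7\varphi$. The products of $z(\varphi)$ differ from $(1-\alpha)x_iy_i+\alpha\sigma\mu$ by at most $\alpha^2R^2n\mu$. For $\gamma=\bar\gamma+\epsilon_k\le2\bar\gamma$ and $\alpha\le1$, it follows that

$$x_i(\varphi)y_i(\varphi)-\gamma\mu(\varphi)\ge(1-2\bar\gamma)\alpha\bar\sigma\mu-2\alpha^2R^2n\mu .$$

This is nonnegative when $\alpha\le(1-2\bar\gamma)\bar\sigma/(2nR^2)$. For such $\alpha$ we also have $\alpha R<1$, so $z(\varphi)>0$. ∎

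## 3 Technical Results

The first lemma collects standard facts [8, 9].

**Lemma 3.1** *The following are equivalent:*

*(i) $M\in P_0$;*

*(ii) $M+D$ is nonsingular for every positive diagonal $D$;*

*(iii) if $z\in\mathcal K$ and each pair of $z$ either is $(0,0)$ or has negative product, then $z=0$.*

*When they hold, $\det(Y+XM)\ge\prod_iy_i$ for $z>0$, and a positive point is determined by its products and its image under $G$.*

*Proof.* We have $\det(M+D)=\sum_S\det M_{SS}\prod_{i\notin S}D_{ii}$. Under (i) this is at least $\det D$, which gives (ii) and the determinant bound. If some principal minor is negative, the sum takes both signs, so (ii) fails.

The points described in (iii) are those with $Mx=y=-Dx$ for some positive diagonal $D$. Hence (ii) and (iii) are equivalent. For the last claim, apply (iii) to the difference of two points. ∎

A *selection* is a set of $n$ variables, one from each pair. Its *kernel* is the set of points of $\mathcal K$ at which these variables vanish. A selection is *regular* if its kernel is zero, as it is for $\{x_1,\dots,x_n\}$.

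Name the variables of a regular selection $\bar x$ and their partners $\bar y$. Then $\mathcal K=\{\bar y=\bar M\bar x\}$ for a unique matrix $\bar M$. These matrices are the *principal pivot transforms* of $M$. We have $G(z)=Q(\bar y-\bar M\bar x)$ with $Q$ nonsingular, so replacing $(M,h)$ by $(\bar M,Q^{-1}h)$ only renames variables in (1) and in its tubes. By Lemma 3.1(iii), $M\in P_0$ implies $\bar M\in P_0$.

**Lemma 3.2** *Let $M\in P_0$ and $\bar q>0$. There is an $\epsilon>0$ with the following property: if $z>0$, $G(z)\ge\bar q$, and all products of $z$ are at most $\epsilon$, then $y\ge\bar q/2$.*

*Proof.* Choose $\epsilon$ so that $|M\xi|\le\bar q/2$ componentwise on the box $0\le\xi_i\le2\epsilon/\bar q_i$. With $q=G(z)$, the map $\xi\mapsto\big(x_iy_i/(q+M\xi)_i\big)_i$ sends the box continuously into itself. By Brouwer's theorem it has a fixed point $\xi$.

The positive point $(\xi,q+M\xi)$ has the same products and the same image as $z$. By Lemma 3.1 it equals $z$, so $y=q+M\xi\ge\bar q/2$. ∎

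We now restate Condition E symmetrically in $x$ and $y$. A *ray* is a nonzero $d\in\mathcal K$ with $d\ge0$ and all products zero. A *certificate* for $d$ is a nonzero linear form in $z$ that vanishes on $\mathcal K$, has nonnegative coefficients, and involves only partners of the positive entries of $d$.

The forms that vanish on $\mathcal K$ are $p^TG(z)=p^Ty-(M^Tp)^Tx$. So Condition E says exactly that every ray has a certificate. The vector $p$ of a certificate satisfies

$$p^Tg\ge0\quad(g\in\mathcal F),\qquad p^Tg>0\quad(g\in\operatorname{int}\mathcal F). \tag{6}$$

**Lemma 3.3** *Assume Condition E. Let $z^k>0$ have products at most $b\nu_k$, where $0<\nu_k\le1$. Suppose that $G(z^k)=f^k+\nu_kg^k$, with $\{f^k\}$ bounded in $\mathcal F$ and $\{g^k\}$ in a compact subset of $\operatorname{int}\mathcal F$. Then $\{z^k\}$ is bounded.*

*Proof.* Otherwise, along a subsequence, $\|z^k\|\to\infty$ and $z^k/\|z^k\|$ tends to a ray $d$. Let $p^TG$ be a certificate for $d$. Each variable in it has a partner that tends to infinity, so that variable is $o(\nu_k)$. Hence $p^TG(z^k)=o(\nu_k)$. But (6) gives $p^TG(z^k)\ge\nu_kp^Tg^k\ge c\nu_k$ with $c>0$. ∎

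The following construction will be used twice. Suppose that a ray $d$ has no certificate. Let $I$ index the pairs in which $d$ is nonzero. For $i\in I$, let $s_i$ be the variable that is positive in $d$, and let $t_i$ be its partner. By Gordan's theorem, some $z'\in\mathcal K$ has $t_I>0$. Let $\hat z$ have $t_I=0$ and all other entries equal to 1. Then

$$\hat z+\epsilon z'>0\ \text{ for small }\epsilon>0,\qquad\text{and so}\qquad G(\hat z)\in\operatorname{int}\mathcal F. \tag{7}$$

**Theorem 3.4** *For an arbitrary real $M$, the tubes are bounded for all $h\in\mathcal F$, all $z^0>0$, and all $0<a\le b$ if and only if Condition E holds.*

*Proof.* Sufficiency follows from Lemma 3.3. If Condition E fails, take $z^0=\hat z+\epsilon z'$ as in (7), and let $h=g^0$. For large $\lambda$, the point $\hat z+\lambda d+z'/\lambda$ is positive and has image $h$. Its products tend to positive limits as $\lambda\to\infty$. For suitable $a$ and $b$, these points form an unbounded subset of the tube at $\nu=1$. ∎

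## 4 The Central Path and a Pivot Criterion

An unbounded tube does not by itself defeat the algorithm. To construct a failure, we need a violation of Condition E of a very simple form. In this section we show that, for $P_0$-matrices, Condition E is equivalent to the following.

**Condition Z.** *Whenever a principal pivot transform $\bar M$ has a nonnegative column $l$ with $\bar M_{ll}=0$, we have $\bar M_{lj}=0$ for every $j$ with $\bar M_{jl}=0$.*

The link between the two conditions is the set $U=G(\mathcal H)\subseteq\operatorname{int}\mathcal F$. If $\mathcal H$ is parametrized by $x$, the Jacobian of $G$ is $-(M+X^{-2})$. For $M\in P_0$, Lemma 3.1 therefore shows that $U$ is open and that $G:\mathcal H\to U$ is a diffeomorphism.

**Lemma 4.1** *If $M\in P_0$ violates Condition E, then $U$ is not dense in $\operatorname{int}\mathcal F$.*

*Proof.* Take $d$, $I$, and $\hat z$ as in (7). Let $\mathcal W$ be the manifold on which $t_I<0$, the variables $s_I$ are free, and each pair outside $I$ is positive with product 1. Its tangent space contains the $n$-dimensional space

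$$\Delta x_i+\Delta y_i=0\quad(i\in I),\qquad y_i\Delta x_i+x_i\Delta y_i=0\quad(i\notin I).$$

By Lemma 3.1(iii), $G$ is injective on this space. Hence $G(\mathcal W)$ is open. Its closure contains $G(\hat z)$, so by (7) it meets $\operatorname{int}\mathcal F$.

It remains to show that $G(\mathcal W)$ misses $U$. Suppose that $G(\tilde z)=G(z)$ with $\tilde z\in\mathcal W$ and $z\in\mathcal H$, and consider $\tilde z+\lambda d-z\in\mathcal K$ for large $\lambda$. Its pairs in $I$ have negative products. Every other pair is a difference of two points on the positive branch of a hyperbola, so it is zero or has negative product. Since $I\neq\emptyset$, this contradicts Lemma 3.1(iii). ∎

**Lemma 4.2** *Let $M\in P_0$ satisfy Condition Z. If a ray $d$ spans the kernel of a selection $C$, then $d$ has a certificate.*

*Proof.* Choose a regular selection $\bar x$ that differs from $C$ in as few pairs as possible. Let $S\neq\emptyset$ index these pairs, and let $\bar M$ be the corresponding transform.

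For nonempty $T\subseteq S$, the selection $\{\bar y_i:i\in T\}\cup\{\bar x_i:i\notin T\}$ is closer to $C$, so it is not regular. Its kernel is isomorphic to $\ker\bar M_{TT}$. Thus all nonempty principal minors of $\bar M_{SS}$ vanish.

It follows that the directed graph of nonzero entries of $\bar M_{SS}$ has no cycle. Indeed, a shortest cycle has no chord, so the minor on its vertices would have exactly one nonzero term. Hence $\bar M_{SS}$ has a zero column, say column $l$.

The point $\bar x=e_l$, $\bar y=\bar Me_l$ now lies in the kernel of $C$, so it is a positive multiple of $d$. Column $l$ of $\bar M$ is therefore nonnegative, and $\bar M_{ll}=0$.

If $\bar M_{jl}>0$, the principal minor on $\{j,l\}$ gives $\bar M_{lj}\le0$. If $\bar M_{jl}=0$, Condition Z gives $\bar M_{lj}=0$. So $\bar y_l-\sum_j\bar M_{lj}\bar x_j$ is a certificate for $d$. ∎

Lemma 4.2 does not cover every ray, but a dimension count shows that it covers enough of them. We use two standard facts of semialgebraic geometry [3]. First, a smooth semialgebraic map sends the set where its rank is at most $m$ onto a set of dimension at most $m$. Second, removing a semialgebraic set of dimension at most $n-2$ from an open convex subset of $\mathbb R^n$ leaves a connected dense subset.

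**Lemma 4.3** *If $M\in P_0$ satisfies Condition Z, then $U$ is dense in $\operatorname{int}\mathcal F$.*

*Proof.* Let $g\in\partial U\cap\operatorname{int}\mathcal F$, and take $z^k\in\mathcal H$ with $G(z^k)\to g$. Since $\mathcal H$ is closed and $g\notin U$, we have $\|z^k\|\to\infty$. Pass to a subsequence on which each entry converges in $[0,\infty]$ and $z^k/\|z^k\|$ tends to a ray $d$.

Let $I$ index the pairs in which one entry, $s_i$, tends to infinity. Its partner $t_i$ tends to zero, and $d$ is supported on the variables $s_I$. Let $\mathcal V$ be the $n$-dimensional manifold on which $t_I=0$, the variables $s_I$ are free, and each pair outside $I$ is positive with product 1.

All entries of $z^k$ other than $s_I$ converge. Hence the contribution of $s_I$ to $G(z^k)$ converges, and its limit lies in the span of the corresponding columns of $G$. It follows that $g=G(\tilde z)$ for some $\tilde z\in\mathcal V$.

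The kernel of the differential of $G|_{\mathcal V}$ at $\tilde z$ consists of the points of $\mathcal K$ that satisfy

$$\Delta t_i=0\quad(i\in I),\qquad \tilde y_i\Delta x_i+\tilde x_i\Delta y_i=0\quad(i\notin I). \tag{8}$$

This kernel contains $d$. We claim that its dimension is at least 2.

Suppose not. Then (8), written in a basis of $\mathcal K$, has a nonzero minor of order $n-1$. The minor is linear in each row. So it stays nonzero when each equation with $i\notin I$ is replaced by a suitable one of $\Delta x_i=0$ and $\Delta y_i=0$. This yields a selection whose kernel is spanned by $d$. By Lemma 4.2, $d$ has a certificate $p^TG$. It involves only the variables $t_I$, so $p^Tg=p^TG(\tilde z)=0$, contradicting (6). The claim follows.

Thus $g$ is the image of a point at which $G|_{\mathcal V}$ has rank at most $n-2$. Only finitely many manifolds $\mathcal V$ can occur, so the semialgebraic set $\partial U\cap\operatorname{int}\mathcal F$ has dimension at most $n-2$. Its complement in $\operatorname{int}\mathcal F$ is connected and dense. The set $U$ is a nonempty open and closed subset of that complement, so the two are equal. ∎

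**Theorem 4.4** *For a real matrix $M$, the following are equivalent:*

*(i) $M\in P_0\cap L$;*

*(ii) $M\in P_0$ and Condition Z holds;*

*(iii) for every $h\in\operatorname{int}\mathcal F$ and every $\mu>0$, exactly one $z>0$ satisfies $y=Mx+h$ and $XYe=\mu e$.*

*When they hold, the point in (iii) depends continuously on $(h,\mu)$.*

*Proof.* Lemmas 4.1 and 4.3 show that (ii) implies (i). Conversely, a column as in Condition Z gives the ray $\bar x=e_l$, $\bar y=\bar Me_l$. A certificate for it involves no $\bar y_j$ with $j\ne l$, so it is a positive multiple of $\bar y_l-\sum_j\bar M_{lj}\bar x_j$. It may involve $\bar x_j$ only if $\bar M_{jl}>0$. Hence (i) implies (ii).

After division of $z$ by $\sqrt\mu$, statement (iii) says that $G:\mathcal H\to\operatorname{int}\mathcal F$ is bijective. Assume (i). Lemma 3.3, with $\nu_k=1$ and $f^k=0$, shows that $U$ is closed in $\operatorname{int}\mathcal F$. Since $U$ is also open, it equals $\operatorname{int}\mathcal F$. This gives (iii) and the continuity.

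Finally, assume (iii). A continuous injective map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$ has constant local degree. Hence $\det(M+X^{-2})$ cannot take both signs, and the expansion in the proof of Lemma 3.1 gives $M\in P_0$. Lemma 4.1 then gives Condition E. ∎

## 5 Global Convergence and Its Failure

We first show that the algorithm works on $P_0\cap L$.

**Theorem 5.1** *Let $M\in P_0\cap L$. Then the algorithm is well defined. Unless it stops with a solution, $\nu_k$ decreases to*

$$\nu_*=\min\{\nu\in[0,1]:(1-\nu)h+\nu g^0\in\mathcal F\}.$$

*If (1) is feasible, the iterates are bounded, $\nu_k=O(k^{-1/(2n)})$, and every accumulation point solves (1).*

*Proof.* Eliminating $v$ from (2) gives

$$(Y+XM)u=\sigma\mu e-XYe+Xr,$$

and this system is nonsingular by Lemma 3.1.

Suppose first that the iterates are bounded. All their entries are then at least a constant multiple of $\nu_k$, and the right-hand side above is $O(\nu_k)$. By Cramer's rule and the determinant bound, both directions are $O(\nu_k^{1-n})$. Lemma 2.1 applies with $R=O(\nu_k^{-n})$, so $\varphi_k\ge c\nu_k^{2n}$ for some $c>0$. For small $c$, this also holds at accepted fast steps. Consequently

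$$\nu_{k+1}^{-2n}\ge\nu_k^{-2n}+c. \tag{9}$$

If $h\in\mathcal F$, the iterates are bounded by Theorem 3.4, and all the claims follow from (9).

If $h\notin\mathcal F$, then $\nu_k\ge\nu_*>0$. Were $\lim\nu_k>\nu_*$, the vectors $G(z^k)/\nu_k$ would lie in a compact subset of $\operatorname{int}\mathcal F$. Lemma 3.3 would bound the iterates, and (9) would force $\nu_k\to0$, a contradiction. ∎

Outside this class, the obstruction is independent of how the steps are computed.

**Theorem 5.2** *Let $M\in P_0\setminus L$. There is a starting point $z^0\in\mathcal H$ with the following property. For all $0<a\le b$, there is an $h$ such that (1) has a strictly complementary solution, but $\nu$ is bounded away from zero on $\mathcal T$.*

*Proof.* By Theorem 4.4, Condition Z fails. After renaming variables, we may assume that

$$Me_l\ge0,\qquad M_{ll}=M_{jl}=0,\qquad M_{lj}\ne0 .$$

We shall choose $h$ with $h_l=0$ and $h_i>0$ for $i\neq l$. For any such $h$, the point $x=e_l$, $y=h+Me_l$ is a strictly complementary solution.

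Fix such an $h$ and a starting point, and let $J=\{i:i\ne l\}$. For $(z,\nu)\in\mathcal T$ with $\nu$ small,

$$y_J-M_{JJ}x_J=(1-\nu)h_J+\nu g^0_J+x_lM_{Jl}\ge h_J/2,$$

however large $x_l$ may be. Lemma 3.2, applied to $M_{JJ}$, gives $y_J\ge h_J/4$ for small $\nu$. Hence $x_i\le4b\nu/h_i$ for $i\in J$.

Since $M_{jl}=0$, we then have $y_j=h_j+O(\nu)\le2h_j$, and so $x_j\ge a\nu/(2h_j)$. Equation $l$ reads

$$\frac{y_l}{\nu}=g_l^0+\sum_{i\in J}M_{li}\frac{x_i}{\nu}. \tag{10}$$

If $M_{lj}<0$, any starting point will do. Take $h_i=1$ for $i\ne j,l$. The right-hand side of (10) is at most

$$g^0_l-\frac{a|M_{lj}|}{2h_j}+4b\sum_{i\ne j,l}|M_{li}|,$$

which is negative if $h_j$ is chosen small enough.

If $M_{lj}>0$, take $x^0_j$ large, $y_j^0=1/x_j^0$, and all other entries of $z^0$ equal to 1, so that $g^0_l<0$. The right-hand side of (10) is at most $g_l^0+4b\sum_{i\in J}|M_{li}|/h_i$, which is negative if the $h_i$ are chosen large enough.

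In both cases, a tube point with sufficiently small $\nu$ would have $y_l<0$. No such point exists. ∎

The main characterization follows.

**Corollary 5.3** *Fix the parameters of the algorithm. For a real matrix $M$, the following are equivalent:*

*(i) $M\in P_0\cap L$;*

*(ii) the algorithm is well defined and succeeds for every feasible $h$ and every positive $z^0\in\mathcal N(2\bar\gamma)$;*

*(iii) it is well defined and succeeds for every $h$ with a strictly complementary solution and every $z^0\in\mathcal H$.*

*Proof.* Theorem 5.1 shows that (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii). As $z^0$ ranges over $\mathcal H$, the matrix $X^{-1}Y$ ranges over all positive diagonal matrices. Nonsingularity of the first Newton system, for $h=e$ say, gives $M\in P_0$. Theorem 5.2, with $a$ and $b$ from (5), then gives $M\in L$. ∎

The quantifier over starting points is part of this result. We do not characterize the matrices for which the algorithm succeeds only from specially chosen large starting points.

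## 6 Bounds for the Step Components

For the rates of convergence, we use the following hypothesis.

**Assumption 1** *$M\in P_0\cap L$, and (1) has a strictly complementary solution $z^*$. Moreover, either (a) $M$ is column sufficient, or (b) the variables that vanish in $z^*$ form a regular selection.*

For $M\in P_0\cap L$, alternative (b) holds for almost every $h\in\mathcal F$. Indeed, each feasible problem has a solution by Theorem 5.1. If that solution is not strictly complementary, or if its zero variables are not a regular selection, then $h$ lies in one of finitely many proper subspaces.

In each pair, let $s_i$ be the variable that is positive in $z^*$, and let $t_i$ be its partner. We write points as $(s,t)$ and define

$$\mathcal K_s=\{s:(s,0)\in\mathcal K\},\qquad \mathcal K_t=\{t:(s,t)\in\mathcal K\text{ for some }s\}.$$

For monotone problems these subspaces are orthogonal. A weaker property is enough here:

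$$\hat s\in\mathcal K_s,\quad \hat t\in\mathcal K_t,\quad \hat s_i\hat t_i<0\text{ whenever }\hat t_i\ne0\qquad\Longrightarrow\qquad\hat t=0. \tag{11}$$

In case (b), this holds because $\mathcal K_s=\{0\}$. In case (a), choose $(s',\hat t)\in\mathcal K$. For large $\lambda$, the point $(s'+\lambda\hat s,\hat t)\in\mathcal K$ has negative products on the support of $\hat t$ and zero products elsewhere. Column sufficiency forces $\hat t=0$.

The constants below may depend on $M$, $h$, $z^0$, and the tube.

**Lemma 6.1** *Under Assumption 1, there are $c,C>0$ such that, on $\mathcal T$,*

$$c\le s_i\le C,\qquad c\nu\le t_i\le C\nu\qquad(i=1,\dots,n).$$

*Proof.* The tube is bounded, and its products lie in $[a\nu,b\nu]$. So it suffices to prove that $t=O(\nu)$ as $\nu\to0$.

In case (b), rename variables so that $x=t$ and $y=s$. Then $h>0$, and the claim follows from Lemma 3.2.

In case (a), suppose that $\|t^k\|/\nu_k\to\infty$ along a sequence of tube points. Then $\nu_k\to0$. We may assume that the points tend to a solution $(\bar s,\bar t)$ and that $t^k/\|t^k\|\to\hat t\ne0$.

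The point $(\bar s-s^*,\bar t)\in\mathcal K$ has products $-s_i^*\bar t_i\le0$. Column sufficiency gives $\bar t=0$, so $\hat s=\bar s-s^*$ lies in $\mathcal K_s$. Every tube point satisfies

$$z-(1-\nu)z^*-\nu z^0\in\mathcal K,\qquad\text{and hence}\qquad t-\nu t^0\in\mathcal K_t. \tag{12}$$

Thus $\hat t\in\mathcal K_t$. If $\hat t_i\neq0$, then $\hat t_i>0$ and $s_i^k\le b\nu_k/t_i^k\to0$, so $\hat s_i=-s_i^*<0$. This contradicts (11). ∎

**Lemma 6.2** *Under Assumption 1, there is a constant $C$ such that, for all tube points and all $(\Delta s,\Delta t)\in\mathcal K$,*

$$\nu\|\Delta s\|+\|\Delta t\|\le C\|q\|,\qquad\text{where } q_i=t_i\Delta s_i+s_i\Delta t_i .$$

*Proof.* Otherwise there is a sequence with $\|\Delta s\|+\|\Delta t\|/\nu=1$ and $q/\nu\to0$. By Lemma 6.1, we may assume that $\nu\to\bar\nu$, that $s$ and $t/\nu$ have positive limits, and that $(\Delta s,\Delta t/\nu)\to(\hat s,\hat t)\ne0$. Since $q/\nu\to0$, each pair $(\hat s_i,\hat t_i)$ is zero or has negative product. Also $(\hat s,\bar\nu\hat t)\in\mathcal K$ and $\hat t\in\mathcal K_t$.

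If $\bar\nu>0$, this contradicts Lemma 3.1(iii). If $\bar\nu=0$, then $\hat s\in\mathcal K_s$, and (11) gives $\hat t=0$. Hence $\hat s=0$, again a contradiction. ∎

**Theorem 6.3** *Under Assumption 1, the ratios in Lemma 2.1 are bounded uniformly over $\mathcal T$ and $\sigma\in[0,\frac12]$. If $\sigma=\mu\le\frac12$, then $\|(u,v)\|=O(\mu)$ and $u_iv_i=O(\mu^2)$ for all $i$.*

*Proof.* For $(\bar u,\bar v)\in\mathcal K$ we have $q=O(\nu)$, so Lemmas 6.1 and 6.2 bound its ratios.

By (12) and Lemma 6.1, there is a point $(s',t-\nu t^0)\in\mathcal K$ with $s'=O(\nu)$. Define

$$w=-(s',\,t-\nu t^0)-\nu(z^0-z^*).$$

Its $s$-part is $O(\nu)$, its $t$-part is $-t$, and $G(w)=-r$. Therefore $(u,v)-w$ lies in $\mathcal K$, and by (2) its vector $q$ equals $\sigma\mu e+O(\nu^2)$.

Writing $(u,v)$ as $(\Delta s,\Delta t)$, we obtain from Lemma 6.2 that

$$\Delta s=O(\sigma+\nu),\qquad \Delta t=-t+O\big(\nu(\sigma+\nu)\big).$$

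The remaining claims follow from Lemma 6.1 and $a\nu\le\mu\le b\nu$. ∎

## 7 Superlinear Convergence

We can now recover the rates of [15] without monotonicity.

**Theorem 7.1** *Suppose that Assumption 1 holds and that the algorithm does not stop. Then*

*(i) $\nu_{k+1}\le\kappa\nu_k$ for all $k$, with a constant $\kappa<1$;*

*(ii) all sufficiently late steps are fast, and $\liminf_k\log\mu_{k+1}/\log\mu_k\ge2$;*

*(iii) the iterates converge to a strictly complementary solution.*

*Proof.* By Theorem 6.3 and Lemma 2.1, safe steps have $\varphi_k\ge\bar\varphi$ for some $\bar\varphi>0$. This gives (i) with $\kappa=\max(1-\bar\varphi,\rho)$.

In a fast step calculation, Theorem 6.3 gives, uniformly for $\varphi\in[0,1]$,

$$x_i(\varphi)y_i(\varphi)=(1-\varphi)x_iy_i+O(\mu_k^2),\qquad \mu(\varphi)=(1-\varphi)\mu_k+O(\mu_k^2).$$

Since $z^k\in\mathcal N(\bar\gamma+\epsilon_k)$, it follows that

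$$x_i(\varphi)y_i(\varphi)-(\bar\gamma+\bar\gamma\epsilon_k)\mu(\varphi)\ge(1-\bar\gamma)\epsilon_k(1-\varphi)\mu_k-O(\mu_k^2).$$

Put $\omega_k=\nu_k/\epsilon_k$. For a suitable $C$, the product and gap inequalities in (3) hold whenever $0\le\varphi\le1-C\omega_k$. The products are positive on this interval, so $z(\varphi)>0$ by continuity. The fast step calculation therefore returns

$$1-\varphi_k\le C\omega_k. \tag{13}$$

A safe step multiplies $\omega_k$ by at most $1-\bar\varphi$, and an accepted fast step multiplies it by at most $\rho/\bar\gamma<1$. Hence $\omega_k\to0$, and by (13) all late steps are fast.

For these steps $\omega_{k+1}\le(C/\bar\gamma)\omega_k^2$. So $\log(1/\nu_k)\ge\log(1/\omega_k)\ge c\,2^k$ for large $k$, whereas $\log(1/\epsilon_k)=O(k)$. The inequality $\nu_{k+1}\le C\nu_k^2/\epsilon_k$ now yields (ii).

The late steps have length $O(\mu_k)$, which is summable, so the iterates converge. Their limit is strictly complementary by Lemma 6.1. ∎

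Lemma 6.1 implies that every limit of tube points with $\nu\to0$ is strictly complementary. Column sufficiency is exactly what guarantees this for all problems that have a strictly complementary solution.

**Theorem 7.2** *Suppose that $M\in P_0\cap L$ is not column sufficient. Then there are an $h$ with a strictly complementary solution and a point $z^0\in\mathcal H$ such that every tube with $a<1<b$ accumulates at a solution that is not strictly complementary.*

*Proof.* Choose $w\in\mathcal K$ with all products nonpositive and with negative product in pair $j$. Its positive and negative parts have the same image under $G$. In each pair with zero product, choose a variable that vanishes in $w$, and add 1 to its partner in both parts. This gives two strictly complementary solutions $\hat z^0$ and $\hat z^1$ for one right-hand side $h$. They are positive in opposite members of pair $j$.

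For $m=0,1$, form $\zeta(m)\in\mathcal H$ by replacing each zero entry of $\hat z^m$ with the reciprocal of its partner. Join these two points by a continuous curve $\zeta(\lambda)$, $0\le\lambda\le1$, in $\mathcal H$. By Theorem 4.4, for $0<\nu\le1$ there is a unique $z(\nu,\lambda)>0$ with all products $\nu$ and image $(1-\nu)h+\nu G(\zeta(\lambda))$. It is continuous in $\lambda$. Direct substitution shows that

$$z(\nu,m)=(1-\nu)\hat z^m+\nu\zeta(m)\qquad(m=0,1).$$

For small $\nu$, the difference $x_j-y_j$ thus has opposite signs at the two ends of the curve. So some $\lambda_\nu$ gives $x_j=y_j=\sqrt\nu$.

Take a sequence $\nu\to0$ along which $\lambda_\nu\to\lambda_*$, and let $z^0=\zeta(\lambda_*)$. By Lemma 3.3, the points $z(\nu,\lambda_\nu)$ are bounded, so their entries are at least $c\nu$. The corrected points

$$z(\nu,\lambda_\nu)+\nu\big(z^0-\zeta(\lambda_\nu)\big)$$

differ from them by $o(\nu)$. They are therefore eventually positive, with products $\nu(1+o(1))$ and image $(1-\nu)h+\nu g^0$. Hence they eventually lie in the tube. Each of their accumulation points is a solution with $x_j=y_j=0$. ∎

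Theorem 7.2 is a statement about the tube. We do not claim that the algorithm is slow for every such matrix. Fast steps can lose their superlinear effect, however. Consider

$$M=\begin{bmatrix}1&1&0\\0&0&0\\1&0&1\end{bmatrix},\qquad h=-e_1 .$$

Here $M\in P_0\cap L$, with $p=e_2$ in Condition E, and $x=(\frac12,\frac12,0)$ gives a strictly complementary solution.

Start from $(\xi_xe,\xi_ye)$ with $\xi_x$ large. Since $y_2=\nu\xi_y$, the bound (5) gives $x_2\ge2$ throughout the tube. For small $\nu$ it follows that $y_1\ge\frac12$, $x_1=O(\nu)$, and $y_3-x_3=O(\nu)$. So $x_3$ and $y_3$ are both of exact order $\sqrt\nu$. By (2), a fast step has $x_3(\varphi)/x_3+y_3(\varphi)/y_3\ge1$. Hence $\nu_{k+1}/\nu_k$ stays bounded away from zero on fast steps.
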